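\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\cJ{\mathcal{J}}
\def\cG{\mathcal{G}}
\def\1{\mathbf{1}}
\def\pen{\mathrm{pen}}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator*{\argmin}{argmin}

\title{Efficient model selection for time series:\\ minimal moments and exact remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the efficiency of penalized quasi-likelihood criteria over a finite family of affine causal time series models. Bardet, Kare and Kengne showed that criteria such as BIC come within $o(1/n)$ of the smallest expected loss, assuming more than eight moments, identifiability and a moment bound on the inverse Hessian. We first prove a stronger inequality, against the best model for the observed trajectory. It requires four moments, which is optimal, and neither the Hessian bound nor the identifiability of overfitted models. Then we give an exact equivalent of the remainder, with a sharp moment threshold for its validity. Finally, we compute this equivalent for ARMA and GARCH families. For BIC and ARMA models, it is $\sqrt{(2/\pi)\log n}\;n^{-3/2}$.
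\end{abstract}

\tableofcontents

\section{Introduction}
A model selection criterion is usually judged on two counts. It is \emph{consistent} if it finds the true model with probability tending to one. It is \emph{efficient} if the estimator it returns predicts about as well as the best candidate. Efficiency in expectation depends also on the rare samples where the selection fails, and our aim is to measure what these samples cost. We work with the following processes.

\medskip\noindent
\textbf{Class} $\mathcal{AC}(M,f)$: \emph{the stationary causal solutions of
\begin{equation}\label{AC}
X_t=M(X_{t-1},X_{t-2},\dots)\,\xi_t+f(X_{t-1},X_{t-2},\dots),\qquad t\in\mathbb Z,
\end{equation}
where the $\xi_t$ are i.i.d.\ with $\E\xi_0=0$ and $\E\xi_0^2=1$.}

\medskip
ARMA processes have a constant $M$, and GARCH processes have $f=0$. Consider a finite family $\M$ of such models that contains the true one. Let $\ell_m$ be the loss of the Gaussian quasi-maximum likelihood estimator (QMLE) in model $m$. The main theorem of Bardet, Kare and Kengne \cite[Theorem 4.3]{BKK} says that, for penalties such as that of BIC, the selected model $\wh m$ is consistent and
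\begin{equation}\label{old}
\E[\ell_{\wh m}]\le\min_{m\in\M}\E[\ell_m]+o(1/n).
\end{equation}
It assumes a moment of order $r>8$, Lipschitz coefficients $O(j^{-\delta})$ with $\delta>7/2$, bounded eighth moments of the inverse empirical Hessian, and identifiability. As its authors point out, the last assumption excludes ARMA models overfitted in both orders. No rate is given for the remainder.

Consistency in this class was studied in \cite{BKK20,Kengne}. Without identifiability, it was studied by Hannan \cite{Hannan} for ARMA models and recently by Mendes \cite{Mendes} for dependent regressions. Ing \cite{Ing} treats efficiency for autoregressions. Moment bounds for an estimator in a fixed model are found in Chan and Ing \cite{CI} and Yoshida \cite{Yoshida}. The probability of a wrong selection was evaluated for independent data in \cite{Haughton,KH}. Fuh and Pang \cite{FP} obtain it for BIC in general hidden Markov models, from a chi-square tail condition on the exact likelihood ratio. To our knowledge, neither the size of the remainder in \eqref{old} nor the number of moments that \eqref{old} requires was known. Our results are as follows.
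\begin{enumerate}
\item Inequality \eqref{old} holds with $\E[\min_m\ell_m]$ in place of $\min_m\E[\ell_m]$, for $r=4$ and $\delta>2$, with no condition on the inverse Hessian. Boundary parameters and non-identifiable overfitted models are allowed (Theorem \ref{th1}).
\item If $r>4$, then $n$ times the remainder is given by an explicit Gaussian integral, up to an error $O(n^{-b})$ for any $b<\min(r/4-1,r/8)$ (Theorem \ref{th2}). This yields exact equivalents for the BIC and Hannan--Quinn criteria (Corollary \ref{cor}).
\item The value $r=4$ cannot be lowered, and the exponent $r/4-1$ cannot be raised (Proposition \ref{sharp}).
\item For ARMA and GARCH families, non-identifiable models included, the remainder has an equivalent in closed form (Proposition \ref{examples}).
\end{enumerate}

The proofs use several known ideas. The factorization in Assumption B1 is in the spirit of \cite{Hannan} and of the locally conic models of \cite{DG}. Assumption B4 is a version of Chernoff's cone condition \cite{Chernoff}. The dependence coefficients are those of Wu \cite{Wu}. Bounding a nonnegative term from below only is the principle of Mendelson's small-ball method \cite{Mendelson}. Our Gaussian coupling combines a martingale embedding, as in \cite{EMZ}, with the classical completion of the quadratic variation, as in \cite{BO}. Moment thresholds for moderate deviations of sums go back to \cite{RS}.

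Section \ref{s2} sets the framework. Section \ref{s3} gives the assumptions and a result on the loss of the QMLE. The main theorems are in Section \ref{s4}, the examples in Section \ref{s5} and all the proofs in Section \ref{s6}.

\section{Model selection framework}\label{s2}
\subsection{The family of models}
Let $\Theta\subset\R^d$ be compact, and let $f_\theta$ and $M_\theta>0$ be known functions, continuous in $\theta\in\Theta$. We observe $X_1,\dots,X_n$ from $\mathcal{AC}(M_{\theta^*},f_{\theta^*})$. Each model $m$ of the finite family $\M$ has a compact parameter set $\Theta_m\subset\Theta$ and a dimension $|m|$. The true model $m^*\in\M$ satisfies $\theta^*\in\Theta_{m^*}$. Put
\[
\M^*=\{m\in\M:\ \Theta_{m^*}\subset\Theta_m\}.
\]
The models of $\M^*\setminus\{m^*\}$ are \emph{overfitted}, and those outside $\M^*$ are \emph{misspecified}.

\subsection{Quasi-likelihood estimation and penalization}
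Write $f^t_\theta$ and $M^t_\theta$ for the values of $f_\theta$ and $M_\theta$ at $(X_{t-1},X_{t-2},\dots)$, and put $H^t_\theta=(M^t_\theta)^2$. The contrast and the loss are
\[
\gamma_t(\theta)=\frac{(X_t-f^t_\theta)^2}{H^t_\theta}+\log H^t_\theta,
\qquad \ell(\theta)=\E[\gamma_0(\theta)-\gamma_0(\theta^*)].
\]
The observable contrast $\wh\gamma_t(\theta)$ is obtained by replacing $X_j$ with $0$ for $j\le0$. The QMLE $\wh\theta_m$ is a measurable minimizer of $\sum_{t=1}^n\wh\gamma_t$ over $\Theta_m$, and $\ell_m=\ell(\wh\theta_m)$. Given a penalty $\pen(m)\ge0$, which may depend on $n$ and on the data, the selected model is a measurable function of the data such that
\[
\wh m\in\argmin_{m\in\M}\Big\{\frac1n\sum_{t=1}^n\wh\gamma_t(\wh\theta_m)+\pen(m)\Big\}.
\]
We will use the normalized quantities
\[
\Gamma_n(\theta)=\sum_{t=1}^n\big(\wh\gamma_t(\theta)-\wh\gamma_t(\theta^*)\big),\qquad
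g_n(m)=n\big(\pen(m)-\pen(m^*)\big),\qquad
\Delta_n=n\,\E[\ell_{\wh m}-\ell_{m^*}].
\]

\section{Asymptotic behavior of the loss of the QMLE}\label{s3}
\subsection{Notations and assumptions}
We write $|\cdot|$ for the Euclidean or operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

A sequence $Y_t=h(\xi_t,\xi_{t-1},\dots)$ is called \emph{causal}. It is \emph{predictable} if $h$ does not depend on its first argument. Let $Y'_t$ be obtained by replacing $\xi_0$ with an independent copy, and put
\[
[Y]_q=\|Y_0\|_q+\sum_{j\ge0}\|Y_j-Y'_j\|_q,\qquad q\ge1 .
\]
Lipschitz maps preserve the finiteness of $[\cdot]_q$. H\"older's inequality gives $[Y\wt Y]_q\le C[Y]_{2q}[\wt Y]_{2q}$. If $Y$ is predictable, independence gives $[(Y_th(\xi_t))_t]_q\le3[Y]_q\|h(\xi_0)\|_q$. Finally, set
\[
\zeta_t=\begin{pmatrix}\xi_t^2-1\\ \xi_t\end{pmatrix},\qquad
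w_t(\theta)=\frac1{M^t_\theta}\begin{pmatrix}M^t_{\theta^*}-M^t_\theta\\ f^t_{\theta^*}-f^t_\theta\end{pmatrix}.
\]
Fix $r\ge4$. In the assumptions below, $u(\theta)$ stands for the identifiable part of $\theta-\theta^*$.

\medskip\noindent\textbf{Assumption B0}: \emph{$X$ is causal and $\E|\xi_0|^r<\infty$.}

\medskip\noindent\textbf{Assumption B1}: \emph{There are a continuous map $u:\Theta\to\R^k$ with $u(\theta^*)=0$, a number $\alpha\in(0,1]$, predictable $2\times k$ matrices $W_t(\theta)$ and a predictable sequence $\Lambda_t$, such that $[\Lambda]_{r/2}+\sup_\theta[W(\theta)]_{r/2}<\infty$ and, almost surely, for all $\theta,\theta'\in\Theta$,
\begin{gather*}
w_t(\theta)=W_t(\theta)u(\theta),\qquad |\log(M^t_\theta/M^t_{\theta^*})|\le\Lambda_t|u(\theta)|,\\
|W_t(\theta)|\le\Lambda_t,\qquad |W_t(\theta)-W_t(\theta')|\le\Lambda_t|\theta-\theta'|^\alpha.
\end{gather*}}

\noindent\textbf{Assumption B2}: \emph{If $u(\theta)\ne0$, then $\P(w_0(\theta)\ne0)>0$. If $u(\theta)=0$, then $\P(W_0(\theta)x\ne0)>0$ for all $x\ne0$. If $m\notin\M^*$, then $u$ does not vanish on $\Theta_m$.}

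\medskip\noindent\textbf{Assumption B3}: \emph{There is $R\in L^{r/4}$ such that, for all $n$ and $\theta$,
\[
\Big|\Gamma_n(\theta)-\sum_{t=1}^n\big(\gamma_t(\theta)-\gamma_t(\theta^*)\big)\Big|\le R\,|u(\theta)|.
\]}

\noindent\textbf{Assumption B4}: \emph{For all $m\in\M^*$ and $\tau>0$,
\[
\lim_{\varepsilon\to0}\ \sup_{\theta\in\Theta_m,\ 0<|u(\theta)|\le\varepsilon}\ \inf_{\theta'\in\Theta_m}
\Big\{|\theta'-\theta|+\frac{|u(\theta')-\tau u(\theta)|}{|u(\theta)|}\Big\}=0\qquad(\sup\emptyset=0).
\]}

\begin{definition}
A model $m\in\M^*$ is \emph{regular} if $|\theta-\theta^*|\le C|u(\theta)|$ on $\Theta_m$, and $u(\Theta_m)$ coincides near $0$ with a closed cone $\mathcal C_m$.
\end{definition}

A regular model satisfies B4: choose $\theta'$ with $u(\theta')=\tau u(\theta)$.

We now show that these assumptions cover the setting of \cite{BKK}. As there, a function $h_\theta$ satisfies $\mathbf A(h,\Theta)$ if $\sup_\Theta|h_\theta(0)|<\infty$ and
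\[
\sup_{\theta\in\Theta}|h_\theta(x)-h_\theta(y)|\le\sum_{j\ge1}\alpha_j(h,\Theta)|x_j-y_j|,\qquad\text{with}\quad\sum_{j\ge1}\alpha_j(h,\Theta)<\infty.
\]

\begin{proposition}\label{class}
Let $r\ge4$, $\E|\xi_0|^r<\infty$, and let $\Theta$ be convex. Assume that:
\begin{enumerate}
\item $f_\theta$ and $M_\theta$ are $C^2$ in $\theta$, and $\inf_{\theta,x}M_\theta(x)>0$;
\item $\mathbf A(h,\Theta)$ holds for $h=f,M,\partial_\theta f,\partial_\theta M,\partial^2_\theta f,\partial^2_\theta M$, with $\sum_jj\,\alpha_j(h,\Theta)<\infty$ for the first four;
\item $\sum_j\alpha_j(f,\{\theta^*\})+\|\xi_0\|_r\sum_j\alpha_j(M,\{\theta^*\})<1$;
\item $(f^0_\theta,M^0_\theta)=(f^0_{\theta^*},M^0_{\theta^*})$ a.s.\ only if $\theta=\theta^*$, and $x\cdot\partial_\theta f^0_{\theta^*}=x\cdot\partial_\theta M^0_{\theta^*}=0$ a.s.\ only if $x=0$;
\item $\theta^*\notin\Theta_m$ if $m\notin\M^*$, and $\Theta_m-\theta^*$ coincides near $0$ with a closed cone if $m\in\M^*$.
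\end{enumerate}
Let $X$ be the causal solution of \eqref{AC} in $L^r$, which exists by \cite{DW}. Then B0--B4 hold with $u(\theta)=\theta-\theta^*$, and all the models of $\M^*$ are regular.
\end{proposition}

\begin{remark}
Conditions 1--4 follow from Assumptions A0--A3 and A5 of \cite{BKK}, even with $r>8$ relaxed to $r\ge4$ and $\delta>7/2$ relaxed to $\delta>2$. Their Assumption A4 on the inverse Hessian is not used. Convexity and condition 5 are implicit in \cite{BKK}, whose proofs expand along segments and treat $\theta^*$ as a relative interior point of each $\Theta_m$, $m\in\M^*$.
\end{remark}

\subsection{Uniform integrability and monotonicity of the loss}
The next result compares nested models along the observed trajectory.

\begin{proposition}\label{qmle}
Under B0--B4, for any $m\in\M^*$, the sequence $(n\ell_m)_n$ is uniformly integrable and $n\ell_m+\Gamma_n(\wh\theta_m)\to0$ in probability. If $m,m'\in\M^*$ and $\Theta_{m'}\subset\Theta_m$, then $n\,\E[(\ell_{m'}-\ell_m)_+]\to0$.
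\end{proposition}

\section{Efficient model selection and its remainder}\label{s4}
Here is our first main result.

\begin{theo}\label{th1}
Assume B0--B4 with $r=4$. Suppose that $n\,\P(\pen(m^*)\ge\varepsilon)\to0$ for all $\varepsilon>0$, and that $g_n(m)\to\infty$ in probability for every overfitted $m$. Then
\[
n\,\P(\wh m\notin\M^*)\to0,\qquad \P(\wh m=m^*)\to1,\qquad n\,\E|\ell_{\wh m}-\ell_{m^*}|\to0,
\]
and
\begin{equation}\label{new}
\E[\ell_{\wh m}]=\E\Big[\min_{m\in\M}\ell_m\Big]+o(1/n).
\end{equation}
\end{theo}

The penalties allowed in \cite[Theorem 4.3]{BKK} satisfy these conditions. Since $\E[\min_m\ell_m]\le\min_m\E[\ell_m]$, Theorem \ref{th1} contains all the conclusions of that theorem.

\medskip
To describe the remainder we need a Gaussian version of the selection problem. For a square integrable function $h=(h_1,h_2)^\top$ of $(\xi_t)_{t<0}$, put
\[
\cJ(h)=\E[2h_1^2+h_2^2],\qquad \cG(h)=\E[(h\cdot\zeta_0)^2].
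\]
Define symmetric matrices by $x^\top J(\theta)x=\cJ(W_0(\theta)x)$ and $x^\top Gx=\cG(W_0(\theta^*)x)$. The matrix $J=J(\theta^*)$ is positive definite by B2. In the setting of Proposition \ref{class}, $J$ and $G$ are the matrices $-F(\theta^*)$ and $G(\theta^*)$ of \cite{BKK}.

Let $\cR$ be a set of regular models containing $m^*$. For $m\in\cR$ and $z\in\R^k$, put
\[
S_m(z)=\max_{v\in\mathcal C_m}\{2v\cdot z-v^\top Jv\},\qquad T_m=S_m-S_{m^*}\ge0.
\]
Given $g=(g(m))_{m\in\cR}$ with $g(m^*)=0$, let $m(z,g)$ maximize $T_m(z)-g(m)$ over $\cR$, with ties broken in a fixed order. For $Z\sim N(0,G)$, define
\[
\Psi(g)=\E\big[T_{m(Z,g)}(Z)\big],\qquad \Phi(g)=\P\big(m(Z,g)\ne m^*\big).
\]
Each of the other models of $\M^*$ enters through a single number. Let $h^\perp$ be $h$ minus its $\cJ$-orthogonal projection on the linear span of $W_0(\theta^*)\mathcal C_{m^*}$, and put
\[
\lambda_m=\sup_{\theta\in\Theta_m}\frac{\cG(w_0(\theta)^\perp)}{\cJ(w_0(\theta)^\perp)}\quad(0/0=0),
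\qquad\qquad \beta=\min\Big(\frac r4-1,\ \frac r8\Big).
\]

\begin{theo}\label{th2}
Assume B0--B3 with $r>4$. Let $\cR$ be as above, with $\mathcal C_{m^*}$ a linear space. Let the penalty be deterministic, with $\pen(m^*)\to0$ and $g_n(m)\ge c_0>0$ for every overfitted $m$ and all large $n$. Then, for any $0<b<\beta$ and any $\lambda'_m>\lambda_m$,
\begin{equation}\label{exact}
\Delta_n=(1+o(1))\,\Psi(g_n)+O(\rho_n),\qquad
\P(\wh m\ne m^*)=(1+o(1))\,\Phi(g_n)+O(\rho_n),
\end{equation}
where
\[
\rho_n=n^{-b}+\sum_{m\in\M^*\setminus\cR}\exp\Big(-\frac{g_n(m)}{2\lambda'_m}\Big).
\]
Suppose moreover that B4 holds, and that every overfitted model contains some $m'\in\cR$ with $\E[T_{m'}(Z)]>0$. Then $\Delta_n/n=\E[\ell_{\wh m}]-\min_{m\in\M}\E[\ell_m]$ for all large $n$.
\end{theo}

In the setting of \cite{BKK} one can take $\cR=\M^*$, so that $\rho_n=n^{-b}$. For AIC, $g_n$ does not depend on $n$, and \eqref{exact} gives the limit of $\Delta_n$, which \cite[Theorem 4.4]{BKK} bounds from below. For diverging penalties we obtain the following equivalents.

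\begin{corollary}\label{cor}
Assume B0--B3 with $r>4$, and let $m^*$ be regular with $\mathcal C_{m^*}$ a linear space. Suppose that $j_m=|m|-|m^*|\ge1$ for every overfitted $m$. Let $\pen(m)=\kappa_n|m|/n$, where
\begin{equation}\label{range}
\kappa_n\to\infty,\qquad\limsup_{n\to\infty}\frac{\kappa_n}{\log n}<2\lambda\beta,
\end{equation}
and $\lambda$, assumed positive, is defined in each of the two cases below.
\begin{enumerate}
\item Suppose that all the models of $\M^*$ are regular. Take $\cR=\M^*$, and let $\lambda$ be the maximum of $T_m(G^{1/2}x)/j_m$ over overfitted $m$ and $|x|=1$. Then
\[
\Delta_n\sim\Psi(g_n)=\exp\big(-(1+o(1))\kappa_n/(2\lambda)\big).
\]
\item Suppose that the overfitted models with $j_m=1$ are regular, with cones of the form $\mathcal C_{m^*}+\R e$ or $\mathcal C_{m^*}+\R_+e$. Let $\mathcal E$ be the finite set of vectors $e$ of these cones that are $J$-orthogonal to $\mathcal C_{m^*}$ and satisfy $e^\top Je=1$. Put
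\[
\lambda=\max_{e\in\mathcal E}e^\top Ge,\qquad \nu=\#\{G^{1/2}e:\ e\in\mathcal E,\ e^\top Ge=\lambda\}.
\]
If $\lambda_m<j_m\lambda$ for every overfitted $m$ with $j_m\ge2$, then
\begin{equation}\label{explicit}
\Delta_n\sim\nu\sqrt{\frac{\lambda\kappa_n}{2\pi}}\;e^{-\kappa_n/(2\lambda)},\qquad
\P(\wh m\ne m^*)\sim\frac{\Delta_n}{\kappa_n}.
\end{equation}
\end{enumerate}
\end{corollary}

For the Hannan--Quinn criterion, $\kappa_n$ is a multiple of $\log\log n$, and \eqref{range} holds for every $r>4$. For BIC, $\kappa_n=\log n$, and when $\lambda\ge1/2$ condition \eqref{range} reads
\begin{equation}\label{threshold}
r>4+2/\lambda .
\end{equation}
A simple family shows that these moment conditions are sharp. We write $\mu_4=\E\xi_0^4$.

\begin{proposition}\label{sharp}
Let $f_\theta=0$, $M_\theta=\theta$, $\theta^*=1$ and $\M=\{m^*,m_1\}$, with $\Theta_{m^*}=\{1\}$ and $\Theta_{m_1}=[1/2,2]$. Let $\pen(m)=\kappa_n|m|/n$, and suppose that $\P(|\xi_0|>x)\sim c\,x^{-r_0}$ as $x\to\infty$.
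\begin{enumerate}
\item If $r_0=4$ and $\kappa_n=\sqrt n$, then $\P(\wh m=m^*)\to1$ but $\Delta_n\to\infty$.
\item If $r_0>4$, $\kappa_n\to\infty$ and $\kappa_n=o(n)$, then $\Delta_n\ge c\,(n\kappa_n)^{1-r_0/4}$ for large $n$.
\end{enumerate}
\end{proposition}

By the first part, \eqref{old} can fail when all the moments of order less than $4$ are finite. In the second part $\lambda=(\mu_4-1)/2$, and \eqref{explicit} fails for BIC whenever $r_0<4+2/\lambda$. Any pair $r_0>4$, $\mu_4>1$ is obtained by mixing a bounded law with a symmetric Pareto law of small weight. Hence the threshold \eqref{threshold} cannot be lowered for any $\lambda\ge1/2$.

\begin{remark}
These results are for a fixed $\theta^*$, as in \cite{BKK}. Sharpness refers to the whole class, and a particular family may need fewer moments. We do not claim that $\beta$ is optimal when $r>8$.
\end{remark}

\section{Examples of computations of the remainder}\label{s5}
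Let $L$ be the lag operator. In both examples, $\M$ consists of all the orders $(p,q)$ with $0\le p\le\bar p$ and $0\le q\le\bar q$. The model $(p,q)$ is the subset of $\Theta$ where $a_i=0$ for $i>p$ and $b_j=0$ for $j>q$, and its dimension is $p+q+1$. The true polynomials $P^*$ and $Q^*$ are coprime, of degrees $p^*$ and $q^*$.

\medskip\noindent
1/ \textbf{ARMA processes.} Here $P(L)X_t=\sigma Q(L)\xi_t$, with $P(z)=1-\sum_{i=1}^{\bar p}a_iz^i$ and $Q(z)=1+\sum_{j=1}^{\bar q}b_jz^j$. Fix $\varrho>1$ and $0<\sigma_-<\sigma_+$. The set $\Theta$ is defined by $\sigma\in[\sigma_-,\sigma_+]$ and $P(z)Q(z)\ne0$ for $|z|<\varrho$. We assume that $\sigma_-<\sigma^*<\sigma_+$, that $P^*Q^*$ has no zero in $|z|\le\varrho$, and that $(p^*,q^*)\ne(\bar p,\bar q)$.

\medskip\noindent
2/ \textbf{GARCH processes.} Here $f_\theta=0$ and $H^t_\theta=\omega/Q(1)+(P/Q)(L)X_t^2$, with $P(z)=\sum_{i=1}^{\bar p}a_iz^i$ and $Q(z)=1-\sum_{j=1}^{\bar q}b_jz^j$. The set $\Theta$ is defined by
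\[
0<\omega_-\le\omega\le\omega_+,\qquad 0\le a_i\le a_+,\qquad b_j\ge0,\qquad \textstyle\sum_jb_j\le b_+<1.
\]
We assume that $1\le p^*<\bar p$, $1\le q^*<\bar q$, $\mu_4>1$, and that $\theta^*$ is in the relative interior of $\Theta_{m^*}$.

\begin{proposition}\label{examples}
\begin{enumerate}
\item For the ARMA family, Theorem \ref{th1} applies as soon as $\mu_4<\infty$. If $\E|\xi_0|^r<\infty$ for some $r>6$, then BIC satisfies
\[
\E[\ell_{\wh m}]-\min_{m\in\M}\E[\ell_m]\sim\sqrt{\frac{2\log n}{\pi}}\;n^{-3/2}.
\]
\item For the GARCH family, Theorem \ref{th1} applies as soon as $\E|X_0|^{r'}<\infty$ for some $r'>4$. If this holds with $r'>\max\big(4+\frac4{\mu_4-1},\frac8{\mu_4-1}\big)$, then BIC satisfies
\[
\E[\ell_{\wh m}]-\min_{m\in\M}\E[\ell_m]\sim\sqrt{\frac{(\mu_4-1)\log n}{\pi}}\;n^{-1-1/(\mu_4-1)}.
\]
\end{enumerate}
\end{proposition}

The ARMA equivalent depends neither on $\theta^*$ nor on the law of the noise. For GARCH models, the kurtosis of the noise determines the exponent of $n$.

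\section{Proofs}\label{s6}
Throughout, $s=r/4$, so that $\beta=\min(s-1,s/2)$.

\subsection{Proofs of Section \ref{s3}}
\begin{proof}[Proof of Proposition \ref{class}]
Put $d_j=\|X_j-X_j'\|_r$ and $c_i=\alpha_i(f,\{\theta^*\})+\|\xi_0\|_r\alpha_i(M,\{\theta^*\})$. By \eqref{AC}, $d_j\le\sum_{i=1}^jc_id_{j-i}$ for $j\ge1$. Hence $\sum_jd_j\le d_0/(1-\sum_ic_i)$, and $[X]_r<\infty$. It follows that $\sup_\theta[h_\theta]_r<\infty$ for the six functions of condition 2, and also for $1/M_\theta$.

Let $\alpha_j$ be the sum of the six Lipschitz coefficients, and put $Y_t=1+\sum_j\alpha_j|X_{t-j}|$. The six functions and their truncated versions are bounded by $CY_t$. Thus B1 holds with $\alpha=1$, $\Lambda_t=CY_t^2$ and
\[
W_t(\theta)=-\frac1{M^t_\theta}\int_0^1\big(\partial_\theta M^t_{\theta_x},\ \partial_\theta f^t_{\theta_x}\big)^\top dx,\qquad\theta_x=\theta^*+x(\theta-\theta^*).
\]
Conditions 4 and 5 give B2 and regularity, hence B4.

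Finally, $\partial_\theta\gamma_t$ is a polynomial of degree at most $3$ in $(X_t,f^t_\theta,\partial_\theta f^t_\theta,\partial_\theta M^t_\theta)$, whose coefficients are bounded Lipschitz functions of $M^t_\theta$. With $\bar\alpha_j$ the sum of the first four Lipschitz coefficients,
\[
\sup_\theta|\partial_\theta\wh\gamma_t-\partial_\theta\gamma_t|\le C(|X_t|+Y_t)^3\sum_{j\ge t}\bar\alpha_j|X_{t-j}|.
\]
The $L^{r/4}$ norm of the right side is at most $C\sum_{j\ge t}\bar\alpha_j$, which is summable in $t$. The mean value theorem gives B3.
\end{proof}

We prepare the proof of Proposition \ref{qmle} with five lemmas. From now on B0--B3 are in force.

\begin{lemma}\label{sums}
Let $Y$ be causal with $[Y]_q<\infty$ for some $q>1$, and put $\bar Y_n=n^{-1}\sum_{t=1}^n(Y_t-\E Y_t)$. Then
\[
\E|\bar Y_n|^q\le C_q[Y]_q^q\,n^{-\min(q-1,q/2)}.
\]
If $q\ge2$ and $Y$ is bounded, then $\P(|\bar Y_n|>\varepsilon)=o(n^{-q/2})$ for every $\varepsilon>0$.
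\end{lemma}
\begin{proof}
Let $\E_t$ denote the expectation given $(\xi_i)_{i\le t}$. Write $\bar Y_n=\sum_{j\ge0}\bar Y_{n,j}$, where $n\bar Y_{n,j}=\sum_{t=1}^n(\E_{t-j}-\E_{t-j-1})Y_t$. This is a martingale whose increments have $L^q$ norm at most $\|Y_j-Y_j'\|_q$. Burkholder's inequality gives
\[
\|\bar Y_{n,j}\|_q\le C_q\,n^{\max(1/q,1/2)-1}\|Y_j-Y'_j\|_q,
\]
and the first claim follows. For the second, $\P(|\sum_{j\le j_0}\bar Y_{n,j}|>\varepsilon/2)$ is exponentially small by Azuma's inequality. Markov's inequality then bounds $\limsup_n n^{q/2}\P(|\bar Y_n|>\varepsilon)$ by $C\varepsilon^{-q}(\sum_{j>j_0}\|Y_j-Y_j'\|_q)^q$. Let $j_0\to\infty$.
\end{proof}

With $w=w_t(\theta)$, we have $(X_t-f^t_\theta)/M^t_\theta=(1+w_1)\xi_t+w_2$ and $M^t_{\theta^*}/M^t_\theta=1+w_1$. This gives the identity
\begin{equation}\label{identity}
\gamma_t(\theta)-\gamma_t(\theta^*)=2w\cdot\zeta_t+\varphi(w,\xi_t),\qquad
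\varphi(w,\xi)=(w_1\xi+w_2)^2+2\big(w_1-\log(1+w_1)\big)\ge0.
\end{equation}
In particular $\ell(\theta)=\E\varphi(w_0(\theta),\xi_0)$. Put
\[
v(\theta)=\sqrt n\,u(\theta),\qquad N_n(\theta)=-\frac1{\sqrt n}\sum_{t=1}^nW_t(\theta)^\top\zeta_t,\qquad
V_n=\frac1n\sum_{t=1}^n\Lambda_t^2\big(|\zeta_t|^2+\E|\zeta_0|^2\big).
\]
By \eqref{identity} and B3,
\begin{equation}\label{decomp}
\Big|\Gamma_n(\theta)+2v(\theta)\cdot N_n(\theta)-\sum_{t=1}^n\varphi(w_t(\theta),\xi_t)\Big|\le|v(\theta)|\,\frac R{\sqrt n}.
\end{equation}
By B1, both $|w_1|$ and $|\log(1+w_1)|$ are at most $y=\Lambda_t|u(\theta)|$. Using Taylor's formula if $y\le1/2$, and these two bounds otherwise, we get
\begin{equation}\label{taylor}
\big|\varphi(w,\xi_t)-(w_1\xi_t+w_2)^2-w_1^2\big|\le Cy^2\min(1,y).
\end{equation}

The next lemma takes the place of the assumption on the inverse Hessian.

\begin{lemma}\label{lower}
We have $c|u|^2\le\ell\le C|u|^2$ on $\Theta$. There are events $E_n$ with $\P(E_n^c)=o(n^{-s})$ on which $\sum_{t=1}^n\varphi(w_t(\theta),\xi_t)\ge c|v(\theta)|^2$ for all $\theta\in\Theta$.
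\end{lemma}
\begin{proof}
The upper bound on $\ell$ follows from \eqref{taylor}. For $x>-1$ we have $2(x-\log(1+x))\ge x^2/(1+|x|)$. For $|\xi|\le2$ we have $(w_1\xi+w_2)^2+w_1^2\ge|w|^2/9$. Hence $\varphi(w,\xi)\ge\1_{|\xi|\le2}\,|w|^2/(9+9|w|)$. Since $u$ is bounded, for $u(\theta)\ne0$ and $e=u(\theta)/|u(\theta)|$ this gives
\begin{equation}\label{smallball}
\varphi(w_t(\theta),\xi_t)\ge c|u(\theta)|^2\,\1_{|\xi_t|\le2}\,\min\big(1,|W_t(\theta)e|\big)^2.
\end{equation}
Let $\mathcal K$ be the closure of the set of these pairs $(\theta,e)$. It is compact. At a point of $\mathcal K$, either $u(\theta)=0$ or $e=u(\theta)/|u(\theta)|$. In both cases $\P(W_0(\theta)e\ne0)>0$ by B2. So, for a small $\rho\in(0,1)$ depending on the point, the sequence
\[
Y_t=\1_{|\xi_t|\le2}\,\min\big(1,(|W_t(\theta)e|-2\rho^\alpha\Lambda_t)_+\big)^2
\]
has a positive mean. It is bounded, and $[Y]_{2s}<\infty$. By B1, $Y_t\le\1_{|\xi_t|\le2}\min(1,|W_t(\theta')e'|)^2$ for all $(\theta',e')\in\mathcal K$ within distance $\rho$ of $(\theta,e)$.

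Cover $\mathcal K$ by finitely many such neighborhoods. Taking expectations in \eqref{smallball} gives $\ell\ge c|u|^2$. Let $E_n$ be the event where each of the finitely many averages $n^{-1}\sum_tY_t$ exceeds half its mean. Lemma \ref{sums} with $q=2s$ gives $\P(E_n^c)=o(n^{-s})$.
\end{proof}

\begin{lemma}\label{chain}
Put
\[
\cN_n=\sup_\theta|N_n(\theta)|+\sup_{\theta\ne\theta'}\frac{|N_n(\theta)-N_n(\theta')|}{|\theta-\theta'|^{\alpha/2}}.
\]
Then $(\cN_n^2)_n$ is uniformly integrable, and $\P(\cN_n^2>x,\ V_n\le y)\le Ce^{-cx/y}$ for all $x,y>0$.
\end{lemma}
\begin{proof}
Let $\mathcal T_j\subset\Theta$ be a $2^{-j}$-net with at most $C2^{jd}$ points. Let $I_0$ be the set of coordinates of $N_n(\theta)$, $\theta\in\mathcal T_0$. For $j\ge1$, let $I_j$ be the set of coordinates of
\[
\frac{N_n(\theta)-N_n(\theta')}{(3\cdot2^{-j})^\alpha},\qquad
\theta\in\mathcal T_j,\quad\theta'\in\mathcal T_j\cup\mathcal T_{j-1},\quad|\theta-\theta'|\le3\cdot2^{-j}.
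\]
The set $I_j$ has at most $C4^{jd}$ elements. Each has the form $n^{-1/2}\sum_th_t\cdot\zeta_t$, with $h$ predictable and $|h_t|\le\Lambda_t$. Let $U_{n,j}$ be their largest modulus.

Telescoping along nearest net points gives $\sup_\theta|N_n(\theta)|\le C\sum_{i\ge0}2^{-i\alpha}U_{n,i}$. It also gives $|N_n(\theta)-N_n(\theta')|\le C\sum_{i\ge j}2^{-i\alpha}U_{n,i}$ when $|\theta-\theta'|\le2^{-j}$ and $j\ge1$. Therefore
\begin{equation}\label{series}
\cN_n\le C\sum_{j\ge0}2^{-j\alpha/2}U_{n,j}.
\end{equation}

A square integrable martingale $Y$ with $Y_0=0$ satisfies $\P(|Y_n|\ge x,\ Q\le y)\le2e^{-x^2/(2y)}$, where $Q$ is the sum of its total and predictable quadratic variations at time $n$ \cite[Theorem 2.1]{BT}. For the elements of $I_j$ we have $Q\le V_n$. Hence
\[
\P\big(U_{n,j}>(j+1)x,\ V_n\le y\big)\le C4^{jd}e^{-(j+1)^2x^2/(2y)}.
\]
When $x^2/y$ is large, the sum over $j$ is at most $Ce^{-x^2/(2y)}$. With \eqref{series}, and after enlarging $C$, this proves the tail bound.

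Next, a martingale in $\R^N$ with $Y_0=0$ satisfies Nemirovski's inequality
\[
\E|Y_n|_\infty^2\le C\log(2N)\sum_t\E|Y_t-Y_{t-1}|_\infty^2 .
\]
It follows by induction from the inequality $|x+y|_q^2\le|x|_q^2+y\cdot\nabla|x|_q^2+(q-1)|y|_q^2$ for the $\ell^q$ norm, with $q=2+\log N$ (see \cite{DGVW}). Thus $\E U_{n,j}^2\le C(j+1)$, and the tail of the series \eqref{series} is small in $L^2$, uniformly in $n$. Finally, each element of $I_j$ has a variance that does not depend on $n$. By the central limit theorem for stationary ergodic martingale differences, it converges in law to a centered Gaussian variable with that variance. So its square is uniformly integrable, and the same holds for $\cN_n^2$.
\end{proof}

Define $K_n=\min\big(n,(\cN_n+R/\sqrt n)^2\big)$ on $E_n$, and $K_n=n$ on $E_n^c$. Note that $\cN_n^2\le K_n$ on $\{K_n<n\}$.

\begin{lemma}\label{K}
\begin{enumerate}
\item On $\{K_n<n\}$, we have $\Gamma_n(\theta)\ge c|v(\theta)|^2-CK_n$ for all $\theta$.
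\item For $m\in\M^*$, we have $|v(\wh\theta_m)|^2+n\ell_m\le CK_n$.
\item $\{\wh m\notin\M^*\}\subset\{K_n\ge cn\}\cup\{\pen(m^*)\ge c\}$.
\item $(K_n)_n$ is uniformly integrable. If $r>4$ and $0<b<\beta$, then
\begin{equation}\label{Ktail}
\E[K_n\1_{K_n>x}]\le Ce^{-cx}+Cn^{-b}\qquad\text{for all }x\ge0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
On $\{K_n<n\}$, \eqref{decomp} and Lemma \ref{lower} give $\Gamma_n\ge c|v|^2-2|v|\sqrt{K_n}$, which implies 1. On the same event, 2 follows from $\Gamma_n(\wh\theta_m)\le0$ and $\ell\le C|u|^2$. On $\{K_n=n\}$ it holds because $u$ is bounded.

If $\wh m\notin\M^*$ and $K_n<n$, then B2 and 1 give $cn-CK_n\le\Gamma_n(\wh\theta_{\wh m})\le n\,\pen(m^*)$. This proves 3.

For 4, write
\[
K_n\le n\1_{E_n^c}+2\min(n,R^2/n)+2\cN_n^2 .
\]
It suffices to prove both claims for each of the three terms. The first has expectation $o(n^{1-s})$, and $s-1\ge\beta\ge0$.

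The second is at most $2R$, which is integrable. On $\{R^2>n\}$, it is at most $2n^{1-s}R^s$ if $s\le2$, and at most $2n^{-s/2}R^s$ if $s>2$. Off this event it is at most $2$. So it satisfies \eqref{Ktail}.

The third is uniformly integrable by Lemma \ref{chain}. Let $r>4$. Lemma \ref{sums} with $q=s$ gives
\begin{equation}\label{Vtail}
\P(V_n>y)\le Cn^{-\beta}y^{-s}\qquad\text{for }y\ge y_0:=\E V_1+1.
\end{equation}
Fix $a\in(1/s,1)$. Lemma \ref{chain}, applied with $y=y_0$ and then, for large $t$, with $y=t^a$, yields
\[
\P(\cN_n^2>t)\le Ce^{-ct}+Cn^{-\beta}\qquad\text{and}\qquad
\P(\cN_n^2>t)\le Ce^{-ct^{1-a}}+Cn^{-\beta}t^{-as}.
\]
In the formula $\E[\cN_n^2\1_{\cN_n^2>x}]=x\,\P(\cN_n^2>x)+\int_x^\infty\P(\cN_n^2>t)\,dt$, use the first bound up to $n^{\beta-b}$ and the second beyond. This gives \eqref{Ktail}.
\end{proof}

\begin{lemma}\label{quad}
There are random variables $\varepsilon_n\to0$ in probability such that, for all $\theta$ and with $v=v(\theta)$,
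\[
\big|\Gamma_n(\theta)+2v\cdot N_n(\theta)-v^\top J(\theta)v\big|+\big|n\ell(\theta)-v^\top J(\theta)v\big|\le(1+|v|)^3\varepsilon_n.
\]
If $r>4$ and $0<b<\beta$, then $\P(\varepsilon_n>n^{-\eta})=O(n^{-b})$ for all small $\eta>0$.
\end{lemma}
\begin{proof}
Put
\[
J_n(\theta)=\frac1n\sum_{t=1}^nW_t(\theta)^\top\begin{pmatrix}\xi_t^2+1&\xi_t\\ \xi_t&1\end{pmatrix}W_t(\theta),\qquad
\Lambda_{t,n}=\Lambda_t^2\min(1,\Lambda_t/\sqrt n).
\]
Then $\E J_n(\theta)=J(\theta)$. By \eqref{decomp} and \eqref{taylor}, the inequality holds with
\[
\varepsilon_n=C\Big(\sup_\theta|J_n(\theta)-J(\theta)|+\frac1n\sum_{t=1}^n\Lambda_{t,n}+\E\Lambda_{0,n}+\frac R{\sqrt n}\Big).
\]
The maps $J_n(\cdot)$ and $J(\cdot)$ are $\alpha$-H\"older, with constants $CV_n$ and $C$. The ergodic theorem on finite nets shows that the first term tends to $0$ in probability. Also $\E\Lambda_{0,n}\to0$ by dominated convergence. Hence $\varepsilon_n\to0$ in probability.

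Let $r>4$. We check that, for small $\eta$, each term exceeds $Cn^{-2\eta}$ with probability $O(n^{-\beta+C\eta})$, where $C$ does not depend on $\eta$. For the first term, take a net of mesh $n^{-2\eta/\alpha}$, which has $O(n^{2\eta d/\alpha})$ points. Apply Lemma \ref{sums} with $q=s$ at each point, and \eqref{Vtail} between the points. For the next two terms, $\Lambda_{t,n}$ is a $3/2$-Lipschitz function of $\Lambda_t^2$, so Lemma \ref{sums} applies uniformly in $n$. Moreover $\E\Lambda_{0,n}\le n^{-a/2}\E\Lambda_0^{2+a}$, with $a=\min(1,r/2-2)>0$. For the last term, $\P(R>n^{1/2-2\eta})=O(n^{-s/2+2s\eta})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{qmle}]
Lemma \ref{K} gives the uniform integrability, and shows that $\wh v=v(\wh\theta_m)$ is tight. Put $x_n=\wh v\cdot N_n(\wh\theta_m)$ and $y_n=\wh v^\top J(\wh\theta_m)\wh v$. By Lemma \ref{quad},
\[
\Gamma_n(\wh\theta_m)=-2x_n+y_n+o_P(1),\qquad n\ell_m=y_n+o_P(1).
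\]
Fix $\tau\in(0,1)$. By B4 there are $\theta_\pm\in\Theta_m$ with $\theta_\pm-\wh\theta_m=o_P(1)$ and $v(\theta_\pm)=(1\pm\tau)\wh v+o_P(1)$; we take $\theta_\pm=\wh\theta_m$ if $\wh v=0$. Lemmas \ref{chain} and \ref{quad} give
\[
\Gamma_n(\theta_\pm)=-2(1\pm\tau)x_n+(1\pm\tau)^2y_n+o_P(1).
\]
Both values are at least $\Gamma_n(\wh\theta_m)$, so $2|x_n-y_n|\le\tau y_n+o_P(1)$. Since $\tau$ is arbitrary, $x_n-y_n=o_P(1)$, that is, $n\ell_m+\Gamma_n(\wh\theta_m)=o_P(1)$.

If $\Theta_{m'}\subset\Theta_m$, then $\Gamma_n(\wh\theta_m)\le\Gamma_n(\wh\theta_{m'})$. Hence $n(\ell_{m'}-\ell_m)_+\to0$ in probability, and in $L^1$ by uniform integrability.
\end{proof}

\subsection{Proofs of Section \ref{s4}}
\begin{proof}[Proof of Theorem \ref{th1}]
We use the four parts of Lemma \ref{K}. Uniform integrability gives $n\,\P(K_n\ge cn)\to0$, so $n\,\P(\wh m\notin\M^*)\to0$. If $\wh m=m$ is overfitted and $K_n<n$, then
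\[
g_n(m)\le\Gamma_n(\wh\theta_{m^*})-\Gamma_n(\wh\theta_m)\le CK_n.
\]
As $K_n$ is tight, $\P(\wh m=m^*)\to1$. Since $\ell$ is bounded,
\[
n\,\E|\ell_{\wh m}-\ell_{m^*}|\le C\,\E[K_n\1_{\wh m\ne m^*}]+Cn\,\P(\wh m\notin\M^*)\to0.
\]
For \eqref{new}, it remains to show that $n\,\E[(\ell_{m^*}-\ell_m)_+]\to0$ for every $m\in\M$. For $m\in\M^*$ this is Proposition \ref{qmle}. Otherwise $\ell_m\ge c$ by B2 and Lemma \ref{lower}. Then $n(\ell_{m^*}-\ell_m)_+\le CK_n\1_{K_n\ge cn}$, which tends to $0$ in $L^1$.
\end{proof}

The proof of Theorem \ref{th2} needs three more lemmas. In them, the assumptions of that theorem hold and $0<b<\beta$ is arbitrary. The theorem involves only the law of the noise, so we may choose the probability space.

\begin{lemma}\label{coupling}
Let $D_t$ be predictable matrices with two rows and $[D]_{r/2}<\infty$. Let $G_D$ be the covariance matrix of $D_0^\top\zeta_0$. For all small $\eta>0$, one can construct the noise together with $Z_n\sim N(0,G_D)$ so that
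\[
\P\Big(\Big|\frac1{\sqrt n}\sum_{t=1}^nD_t^\top\zeta_t-Z_n\Big|>n^{-\eta}\Big)=O(n^{-b}).
\]
\end{lemma}
\begin{proof}
Let $B$ be a Brownian motion independent of $(\xi_t)_{t\le0}$. For $t\ge1$, realize $\xi_t$ as a fixed function of $B_t-B_{t-1}$. It\^o's representation theorem gives $\zeta_t=\int_{t-1}^th_y\,dB_y$. On each interval $(t-1,t]$, the $\R^2$-valued process $h$ is the same adapted functional of the increments of $B$ after $t-1$.

The matrices $\Sigma_t=\int_{t-1}^th_yh_y^\top dy$ are i.i.d., with mean $\Sigma=\E\zeta_0\zeta_0^\top$, and $\Sigma_t$ is independent of the past up to time $t-1$. They belong to $L^s$ by the Burkholder--Davis--Gundy and Doob inequalities.

Consider the continuous martingale $\mathcal L_x=n^{-1/2}\int_0^xD_{\lceil y\rceil}^\top h_y\,dB_y$. Its value $\mathcal L_n$ is the sum in the statement, and
\[
\langle\mathcal L\rangle_n-G_D=\frac1n\sum_{t=1}^nD_t^\top(\Sigma_t-\Sigma)D_t+\frac1n\sum_{t=1}^n\big(D_t^\top\Sigma D_t-G_D\big).
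\]
Apply Burkholder's inequality to the first sum, and Lemma \ref{sums} to the second. With $\delta=n^{-4\eta}$ and $\eta$ small,
\begin{equation}\label{bracket}
\P\big(|\langle\mathcal L\rangle_n-G_D|\ge\delta\big)\le C\delta^{-s}n^{-\beta}=O(n^{-b}).
\end{equation}

Let $\tau$ be the first time at which the largest eigenvalue of $\langle\mathcal L\rangle-G_D$ reaches $\delta$, or $n$ if this is earlier. By continuity, $\Xi=G_D+\delta I-\langle\mathcal L\rangle_\tau$ is positive semidefinite. Take an independent standard Gaussian vector $U$, and put $Y=\mathcal L_\tau+\Xi^{1/2}U$. For any vector $z$,
\[
\E e^{iz\cdot Y}=e^{-z^\top(G_D+\delta I)z/2}\;\E\exp\big(iz\cdot\mathcal L_\tau+z^\top\langle\mathcal L\rangle_\tau z/2\big)=e^{-z^\top(G_D+\delta I)z/2},
\]
because the stopped exponential local martingale is bounded. Therefore
\[
Z_n:=G_D^{1/2}(G_D+\delta I)^{-1/2}Y\sim N(0,G_D),
\]
and $Y-Z_n$ is centered Gaussian with covariance at most $\delta I$.

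Outside the event in \eqref{bracket}, we have $\tau=n$, because $\langle\mathcal L\rangle$ is increasing, and $|\Xi|\le2\delta$. There $|\mathcal L_n-Z_n|\le\sqrt{2\delta}\,|U|+|Y-Z_n|$. This bound exceeds $n^{-\eta}$ with probability at most $C\exp(-cn^{2\eta})$.
\end{proof}

From now on, $Z_n\sim N(0,G)$ is the vector coupled with $N_n(\theta^*)$, which corresponds to $D_t=-W_t(\theta^*)$. For a small $\eta>0$, put
\[
\Omega_n=\big\{K_n\le\log^2n,\ \ \varepsilon_n\le n^{-\eta},\ \ |N_n(\theta^*)-Z_n|\le n^{-\eta}\big\}.
\]
Lemmas \ref{K}, \ref{quad} and \ref{coupling}, used with an exponent $b'\in(b,\beta)$, give $\P(\Omega_n^c)=O(n^{-b'})$. Truncating $K_n$ and $|Z_n|^2$ at $\log^2n$, and using \eqref{Ktail}, we obtain
\begin{equation}\label{bad}
\E\big[(1+K_n+|Z_n|^2)\1_{\Omega_n^c}\big]=O(n^{-b}).
\end{equation}

\begin{lemma}\label{regular}
There is $\eta'>0$ such that, for large $n$, on $\Omega_n$ and for all $m\in\cR$,
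\[
|\Gamma_n(\wh\theta_m)+S_m(Z_n)|+|n\ell_m-S_m(Z_n)|\le n^{-\eta'}.
\]
\end{lemma}
\begin{proof}
On $\Omega_n$, the quantities $\cN_n$, $|Z_n|$ and $|\wh v|$, where $\wh v=v(\wh\theta_m)$, are at most $C\log n$. So is the norm of any maximizer in the definition of $S_m(Z_n)$. By regularity, $v(\Theta_m)$ and $\mathcal C_m$ coincide in the ball of radius $2C\log n$, and the corresponding parameters satisfy $|\theta-\theta^*|=O(n^{-1/2}\log n)$. For these parameters, Lemma \ref{quad} and the H\"older bounds on $N_n$ and $J(\cdot)$ give
\[
|\Gamma_n(\theta)+2v\cdot Z_n-v^\top Jv|+|n\ell(\theta)-v^\top Jv|\le\delta_n,
\]
where $\delta_n$ is a negative power of $n$. Minimizing yields $|\Gamma_n(\wh\theta_m)+S_m(Z_n)|\le\delta_n$. Comparing $\wh v$ with $(1\pm\sqrt{\delta_n})\wh v$, as in the proof of Proposition \ref{qmle}, yields
\[
2|\wh v\cdot Z_n-\wh v^\top J\wh v|\le\sqrt{\delta_n}\,(2+\wh v^\top J\wh v).
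\]
Hence $|n\ell_m+\Gamma_n(\wh\theta_m)|=O(\sqrt{\delta_n}\log^2n)$.
\end{proof}

The last lemma applies also to non-identifiable models.

\begin{lemma}\label{singular}
Let $m\in\M^*$ and $\lambda'>\lambda_m$. For all $x\ge0$,
\[
\P\big(\Gamma_n(\wh\theta_{m^*})-\Gamma_n(\wh\theta_m)\ge x\big)\le Ce^{-x/(2\lambda')}+Cn^{-b}.
\]
\end{lemma}
\begin{proof}
We may assume that $x\ge1$ and that $n$ is large. By \eqref{Ktail}, there is a constant $A$ such that $\P(K_n>Ax)$ satisfies the required bound. So we may work on $\Omega_n\cap\{K_n\le Ax\}$.

Let $\Pi(\theta)$ be the matrix with range in $\mathcal C_{m^*}$ such that $W_0(\theta^*)\Pi(\theta)y$ is the $\cJ$-projection of $W_0(\theta)y$ on $W_0(\theta^*)\mathcal C_{m^*}$. It is $\alpha$-H\"older in $\theta$, since $J$ is positive definite. Put
\[
W_t^\perp(\theta)=W_t(\theta)-W_t(\theta^*)\Pi(\theta),\qquad N_n^\perp(\theta)=N_n(\theta)-\Pi(\theta)^\top N_n(\theta^*).
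\]
By Pythagoras' theorem,
\[
2v\cdot N_n(\theta)-v^\top J(\theta)v\le S_{m^*}(N_n(\theta^*))+2v\cdot N_n^\perp(\theta)-\cJ(W_0^\perp(\theta)v).
\]
As $S_{m^*}$ is a quadratic form, Lemma \ref{regular} gives $\Gamma_n(\wh\theta_{m^*})=-S_{m^*}(N_n(\theta^*))+o(1)$ uniformly on $\Omega_n$. With Lemma \ref{quad}, we get
\[
\Gamma_n(\wh\theta_{m^*})-\Gamma_n(\wh\theta_m)\le x\sup_{\mathcal S}F+o(1),\qquad
F(\theta,y)=\frac{2y\cdot N_n^\perp(\theta)}{\sqrt x}-\cJ(W_0^\perp(\theta)y),
\]
where $\mathcal S=\{(\theta,y):\ \theta\in\Theta_m,\ y\in\R_+u(\theta),\ |y|^2\le CA\}$.

The set $\mathcal S$ is bounded and depends neither on $n$ nor on $x$. Since $\cN_n\le\sqrt{Ax}$, the $\alpha/2$-H\"older constant of $F$ on $\mathcal S$ has a deterministic bound, uniform in $n$ and $x$. Fix $\varepsilon\in(0,1/2)$. For large $n$, the event in the statement therefore forces $F\ge1-\varepsilon$ at some point of a fixed finite subset of $\mathcal S$.

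Fix such a point $(\theta,y)$ and put $h=W_0^\perp(\theta)y$. This is a multiple of $w_0(\theta)^\perp$, so $\cG(h)\le\lambda_m\cJ(h)$. If $\cG(h)=0$, then $F(\theta,y)\le0$ almost surely. Otherwise, $F(\theta,y)\ge1-\varepsilon$ implies
\[
y\cdot N_n^\perp(\theta)\ge\sqrt x\;\frac{1-\varepsilon+\cJ(h)}2\ge\sqrt{(1-\varepsilon)\,x\,\cJ(h)}.
\]
Apply Lemma \ref{coupling} to $D_t=-W_t^\perp(\theta)y$, for which $G_D=\cG(h)$. The last event has probability at most $\exp\big(-(1-2\varepsilon)x/(2\lambda_m)\big)+O(n^{-b})$. It remains to take $\varepsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\emph{Step 1: reduction to $\cR$.} Let $\wt m=\wh m$ if $\wh m\in\cR$. Otherwise, let $\wt m$ minimize the criterion over $\cR$. By Lemma \ref{K}, $n\,\P(\wh m\notin\M^*)=O(n^{-b})$.

Let $m\in\M^*\setminus\cR$ and $x=\min(g_n(m),\log^2n)$. Choose $\lambda''\in(\lambda_m,\lambda_m')$ and $b'\in(b,\beta)$. Lemma \ref{singular} gives $\P(\wh m=m)\le Ce^{-x/(2\lambda'')}+Cn^{-b'}$. For a large constant $A$, \eqref{Ktail} then yields
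\[
\E[(1+K_n)\1_{\wh m=m}]\le(1+Ax)\,\P(\wh m=m)+\E[K_n\1_{K_n>Ax}]=O(\rho_n).
\]
By part 2 of Lemma \ref{K}, replacing $\wh m$ with $\wt m$ changes both left sides of \eqref{exact} by $O(\rho_n)$.

\smallskip
\emph{Step 2: comparison with two Gaussian selections.} Work on $\Omega_n$, with $n$ large. Write $T_m=T_m(Z_n)$, $g=g_n$, $\delta=2n^{-\eta'}$ and $\tau=\sqrt\delta$. By Lemma \ref{regular},
\begin{equation}\label{near}
T_{\wt m}-g(\wt m)\ge T_m-g(m)-2\delta\qquad\text{for all }m\in\cR.
\end{equation}
Put $m^\pm=m(Z_n,(1\pm\tau)g)$. The definition of $m^\pm$ and \eqref{near} give
\[
T_{m^\pm}-T_{\wt m}\ge(1\pm\tau)\big(g(m^\pm)-g(\wt m)\big)\ge(1\pm\tau)\big(T_{m^\pm}-T_{\wt m}-2\delta\big).
\]
Rearranging, $T_{m^+}-4\tau\le T_{\wt m}\le T_{m^-}+2\tau$. Since $T_{m^*}=g(m^*)=0$ and $\tau c_0>2\delta$, \eqref{near} also gives
\[
m^+\ne m^*\ \Longrightarrow\ \wt m\ne m^*\ \Longrightarrow\ m^-\ne m^*.
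\]
Using Lemma \ref{regular} once more,
\[
T_{m^+}-5\tau\1_{m^-\ne m^*}\le n(\ell_{\wt m}-\ell_{m^*})\le T_{m^-}+5\tau\1_{m^-\ne m^*}.
\]
On $\{m^-\ne m^*\}$ we have $T_{m^-}\ge(1-\tau)c_0$. Taking expectations and using \eqref{bad}, we obtain
\begin{gather*}
\Psi((1+\tau)g)-C\tau\Psi((1-\tau)g)-Cn^{-b}\le n\,\E[\ell_{\wt m}-\ell_{m^*}]\le(1+C\tau)\Psi((1-\tau)g)+Cn^{-b},\\
\Phi((1+\tau)g)-Cn^{-b}\le\P(\wt m\ne m^*)\le\Phi((1-\tau)g)+Cn^{-b}.
\end{gather*}

\emph{Step 3: removing the factor $t=1\pm\tau$.} Each $T_m$ is positively homogeneous of degree $2$, so $m(z,tg)=m(z/\sqrt t,g)$. Write $Z=G^{1/2}U$, with $U$ standard Gaussian. Then $\Psi(tg)/t$ and $\Phi(tg)$ are obtained from $\Psi(g)$ and $\Phi(g)$ by replacing $U$ with $U/\sqrt t$.

The ratio of the two densities is $t^{k/2}e^{(1-t)|x|^2/2}$, which is $1+o(1)$ uniformly on $|x|\le\log n$. Since $0\le T_m(z)\le C|z|^2$, the region $|x|>\log n$ contributes $O(n^{-b})$. Thus $\Psi(tg)=(1+o(1))\Psi(g)+O(n^{-b})$, and likewise for $\Phi$. This proves \eqref{exact}.

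\smallskip
\emph{Step 4: the last assertion.} Let the overfitted model $m$ contain $m'$, as in the statement. Proposition \ref{qmle}, Lemma \ref{regular} and \eqref{bad} give
\[
\liminf_n n\,\E[\ell_m-\ell_{m^*}]\ge\lim_n n\,\E[\ell_{m'}-\ell_{m^*}]=\E[T_{m'}(Z)]>0.
\]
Misspecified models have $\ell_m\ge c$, while $\E[\ell_{m^*}]=O(1/n)$. So $m^*$ minimizes $\E[\ell_m]$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{range}, we can choose $b<\beta$ and $\varepsilon>0$ such that $n^{-b}\le e^{-(1+\varepsilon)\kappa_n/(2\lambda)}$ for large $n$.

\textbf{1.} Write $Z=G^{1/2}U$, and let $\psi(x)$ be the maximum of $T_m(G^{1/2}x)/j_m$ over overfitted $m$. Then
\[
\kappa_n\,\P(\psi(U)>\kappa_n)\le\Psi(g_n)\le C\,\E\big[|U|^2\1_{\lambda|U|^2\ge\kappa_n}\big].
\]
The function $\psi$ is continuous and positively homogeneous of degree $2$, with maximum $\lambda$ on the unit sphere. In polar coordinates, both bounds are seen to be $\exp(-(1+o(1))\kappa_n/(2\lambda))$. Hence $\rho_n=o(\Psi(g_n))$.

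\textbf{2.} Let $\cR$ consist of $m^*$ and the overfitted models with $j_m=1$. Then
\[
T:=\max_{m\in\cR}T_m(Z)=\max_{e\in\mathcal E}(e\cdot Z)_+^2,\qquad \Phi(g_n)=\P(T>\kappa_n),\qquad\Psi(g_n)=\E[T\1_{T>\kappa_n}].
\]
Exactly $\nu$ distinct variables $e\cdot Z$ have the maximal variance $\lambda$. If two of them exceed $\sqrt x$, so does their average, whose variance is less than $\lambda$. Bonferroni's inequalities therefore give
\[
\P(T>x)\sim\nu\sqrt{\frac{\lambda}{2\pi x}}\;e^{-x/(2\lambda)}\qquad(x\to\infty).
\]
Integrating the tail, $\E[T\1_{T>x}]\sim x\,\P(T>x)$. With $\lambda'_m\in(\lambda_m,j_m\lambda)$, the error $\rho_n$ is negligible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Put $Y_n=\sum_{t=1}^n(\xi_t^2-1)$ and $x_n=3\sqrt{n\kappa_n}$. Then $Y_n/x_n\to0$ in probability. This follows from the Marcinkiewicz--Zygmund law with exponent $4/3$ in case 1, and from Chebyshev's inequality in case 2. In both cases $nx_n^{-r_0/2}\to0$. For large $n$ and all $x\ge x_n$, Bonferroni's inequality gives
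\[
\P(Y_n>x)\ge n\,\P(\xi_0^2-1>2x)\,\P(|Y_{n-1}|\le x)-n^2\,\P(\xi_0^2-1>2x)^2\ge c\,n\,x^{-r_0/2}.
\]
The estimator $\wh\theta_{m_1}^{\,2}$ is the projection of $1+Y_n/n$ on $[1/4,4]$. When $1+Y_n/n$ lies in this interval,
\[
-\Gamma_n(\wh\theta_{m_1})=Y_n-n\log(1+Y_n/n)\in\big[Y_n^2/(8n),\ CY_n^2/n\big].
\]
Hence $\P(\wh m=m^*)\to1$. Moreover, $-\Gamma_n(\wh\theta_{m_1})$ increases with $Y_n\ge0$, so $\wh m=m_1$ whenever $Y_n>x_n$. Finally, $\ell_{m^*}=0$ and $\ell(\theta)=\theta^{-2}-1+2\log\theta\ge c(\theta^2-1)^2$ on $[1/2,2]$. Therefore
\[
\Delta_n\ge\frac cn\,\E\big[\min(Y_n,n)^2\1_{Y_n>x_n}\big]\ge\frac cn\int_{x_n}^nx\,\P(Y_n>x)\,dx\ge c\int_{x_n}^nx^{1-r_0/2}\,dx.
\]
The last integral is of order $\log n$ in case 1, and of order $(n\kappa_n)^{1-r_0/4}$ in case 2.
\end{proof}

\subsection{Proofs of Section \ref{s5}}
\begin{proof}[Proof of Proposition \ref{examples}]
We check B0--B4, and then the conditions of the second part of Corollary \ref{cor}. In the ARMA case, $r\ge4$ is such that $\E|\xi_0|^r<\infty$. In the GARCH case, take any $r\in[4,r')$ and $\alpha\in(0,1]$ with $(1+\alpha)r<r'$. Then B0 holds in both cases.

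Define $u=(u_0,\dots,u_{\bar p+\bar q})$ by
\[
PQ^*-P^*Q=\sum_{i\ge1}u_iz^i,\qquad
u_0=\begin{cases}\sigma-\sigma^*&\text{(ARMA)},\\ \omega Q^*(1)-\omega^*Q(1)&\text{(GARCH)}.\end{cases}
\]
This map is affine in $\theta$. The polynomials $Q$ are bounded away from $0$, uniformly on $\Theta$, in a disc of radius larger than $1$. By Cauchy's formula, there is $\rho<1$ such that the $j$-th coefficients of $P/Q$ and $1/(QQ^*)$, and their Lipschitz constants in $\theta$, are at most $C\rho^j$.

\smallskip
\emph{B1 for ARMA.} We have $[X]_r<\infty$ and $f^t_\theta=X_t-(P/Q)(L)X_t$, so that
\[
w_t(\theta)=\frac1\sigma\Big(-u_0,\ \sum_{i\ge1}u_i\,(QQ^*)^{-1}(L)X_{t-i}\Big)^\top.
\]
This defines $W_t(\theta)$. Assumption B1 holds with $\alpha=1$ and $\Lambda_t=CY_t$, where $Y_t=1+\sum_{j\ge1}\rho^j|X_{t-j}|$.

\smallskip
\emph{B1 for GARCH.} We have $H^t_\theta-H^t_{\theta^*}=D_t(\theta)\cdot u(\theta)$, with
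\[
D_t(\theta)=\Big(\frac1{Q(1)Q^*(1)},\ \big((QQ^*)^{-1}(L)X^2_{t-i}\big)_{i\ge1}\Big).
\]
The second row of $W_t(\theta)$ is zero. The first is $-D_t(\theta)$ multiplied by $1/(M^t_\theta(M^t_\theta+M^t_{\theta^*}))$, a bounded Lipschitz function of $(H^t_\theta,H^t_{\theta^*})$. Put $Y_t=1+\sum_{j\ge1}\rho^jX^2_{t-j}$. Since $\min(1,x)\le x^\alpha$, the pathwise bounds of B1 hold with $\Lambda_t=CY_t^{1+\alpha}$.

Write $X_t^2=\xi_t^2(c_0+\sum_{i\ge1}c_iX^2_{t-i})$, where $c_0>0$ and $0\le c_i\le C\rho^i$. Taking expectations shows that $\sum_{i\ge1}c_i<1$. So $\sum_{i\ge1}c_ix^i<1$ for some $x>1$. The numbers $d_j=\E|X_j^2-X_j'^2|$ satisfy $d_j\le\sum_{i=1}^jc_id_{j-i}$, whence $d_j\le d_0x^{-j}$. By interpolation between $L^1$ and $L^{r'/2}$, the variables
\[
\delta_t=\sum_{j\ge1}\rho^j|X^2_{t-j}-X'^2_{t-j}|
\]
decay geometrically in $L^{(1+\alpha)r/2}$. Replacing $\xi_0$ with its copy changes $W_t(\theta)$ and $\Lambda_t$ by at most $C(Y_t+Y'_t)\delta_t^\alpha$. H\"older's inequality completes the proof of B1.

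\smallskip
\emph{B2.} We show that $W_0(\theta)x=0$ a.s.\ forces $x=0$, for every $\theta$. Let $d_j$ now denote the coefficients of the series $\sum_{i\ge1}x_iz^i/(QQ^*)(z)$. If $W_0(\theta)x=0$, then $\sum_jd_jX_{-j}$ (ARMA) or $\sum_jd_jX_{-j}^2$ (GARCH) is constant. A first nonzero $d_j$ would make $\xi_{-j}$, respectively $\xi_{-j}^2$, a function of the earlier noise, which is impossible. So $x_i=0$ for $i\ge1$, and then $x_0=0$.

Next, since $P^*$ and $Q^*$ are coprime, $u(\theta)=0$ implies
\begin{equation}\label{common}
(P,Q)=(P^*S,Q^*S)\quad\text{for a polynomial $S$ with }S(0)=1.
\end{equation}
This is impossible in a model with $p<p^*$ or $q<q^*$.

\smallskip
\emph{B3.} Differentiate the contrast along the segment from $(f^t_{\theta^*},H^t_{\theta^*})$ to $(f^t_\theta,H^t_\theta)$, and do the same for the truncated versions. On both segments $H$ is bounded away from $0$. The factorizations above remain valid after truncation. Comparing the two derivatives shows that $|(\wh\gamma_t-\gamma_t)(\theta)-(\wh\gamma_t-\gamma_t)(\theta^*)|$ is at most $C|u(\theta)|$ times
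\[
(|X_t|+Y_t)\sum_{j\ge t}\rho^j|X_{t-j}|\quad\text{(ARMA)},\qquad\quad
(1+X_t^2)\,Y_t\Big(\sum_{j\ge t}\rho^jX^2_{t-j}\Big)^\alpha\quad\text{(GARCH)}.
\]
By H\"older's inequality, both decay geometrically in $L^{r/4}$.

\smallskip
\emph{B4.} The set of pairs $(\theta,u(\theta)/|u(\theta)|)$, with $\theta\in\Theta_m$ and $u(\theta)\ne0$, is semi-algebraic. If B4 fails, it fails along a sequence $\theta_i$ such that $u(\theta_i)\to0$ and these pairs converge to some $(\theta_\infty,e)$. By the curve selection lemma \cite[Theorem 2.5.5]{BCR}, any point in the closure of a semi-algebraic set is the limit, as $x\downarrow0$, of a continuous path in that set indexed by $x\in(0,1]$. Let $\theta(x)$ be the first component of such a path to $(\theta_\infty,e)$.

The function $|u(\theta(x))|$ is continuous and positive, and it tends to $0$. Hence, for large $i$, there are $x_i\to0$ with $|u(\theta(x_i))|=\tau|u(\theta_i)|$. With $\theta=\theta_i$ and $\theta'=\theta(x_i)$, the expression in B4 tends to $0$, a contradiction. Theorem \ref{th1} therefore applies to both families.

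\smallskip
\emph{The cones.} On the linear spans of the models $(p^*,q^*)$, $(p^*+1,q^*)$ and $(p^*,q^*+1)$, relation \eqref{common} forces $S=1$. So the affine map $u$ is injective on each of them, and those of these models that belong to $\M$ are regular. Counting dimensions,
\[
\mathcal C_{m^*}=\{u:\ u_i=0\text{ for }i>p^*+q^*\}.
\]
Put $\mathcal C=\{u:\ u_i=0\text{ for }i>p^*+q^*+1\}$. For ARMA, each model with one extra parameter has the cone $\mathcal C$. This local equivalence is known from score tests \cite{PT}. For GARCH, the coordinate $u_{p^*+q^*+1}$ equals $-a_{p^*+1}b^*_{q^*}\le0$ in one of the two models, and $a^*_{p^*}b_{q^*+1}\ge0$ in the other. Their cones are thus the two halves of $\mathcal C$. In both cases $\mathcal E=\{e,-e\}$ for some vector $e$.

\smallskip
\emph{The variances.} For ARMA, the first row of $W_0(\theta)$ is deterministic, and $(1,0)^\top$ belongs to $W_0(\theta^*)\mathcal C_{m^*}$. So $w_0(\theta)^\perp$ and $W_0(\theta^*)e$ have the form $(0,h_2)^\top$, for which $\cG=\cJ$. Hence $\lambda_m\le\lambda=1$. For GARCH they have the form $(h_1,0)^\top$, for which $\cG=\frac12(\mu_4-1)\cJ$. Hence $\lambda_m\le\lambda=(\mu_4-1)/2$. In both cases $\nu=2$.

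The stated moment conditions allow us to choose $r$ with $2\lambda\beta>1$, so \eqref{explicit} holds for $\kappa_n=\log n$. Every overfitted model contains one with a single extra parameter, so the last assertion of Theorem \ref{th2} applies. Dividing \eqref{explicit} by $n$ gives the two equivalents.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BKK20} Bardet, J.-M., Kamila, K. and Kengne, W. (2020). Consistent model selection criteria and goodness-of-fit test for common time series models. \emph{Electron. J. Stat.} 14, 2009--2052.
\bibitem{BKK} Bardet, J.-M., Kare, K. and Kengne, W. (2021). Efficient and consistent data-driven model selection for time series. arXiv:2110.09785 (we follow this numbering). Journal version: Efficient and consistent model selection procedures for time series, \emph{Bernoulli} 29 (2023), 2652--2690.
\bibitem{BO} Belloni, A. and Oliveira, R. I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.
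\bibitem{BT} Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18, 1848--1869.
\bibitem{BCR} Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\bibitem{CI} Chan, N. H. and Ing, C.-K. (2011). Uniform moment bounds of Fisher's information with applications to time series. \emph{Ann. Statist.} 39, 1526--1550.
\bibitem{Chernoff} Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.
\bibitem{DG} Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. \emph{Ann. Statist.} 27, 1178--1209.
\bibitem{DW} Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. \emph{Stochastic Process. Appl.} 118, 1997--2013.
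\bibitem{DGVW} D\"umbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly} 117, 138--160.
\bibitem{EMZ} Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2494--2524.
\bibitem{FP} Fuh, C.-D. and Pang, T. Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.
\bibitem{Hannan} Hannan, E. J. (1980). The estimation of the order of an ARMA process. \emph{Ann. Statist.} 8, 1071--1081.
\bibitem{Haughton} Haughton, D. (1989). Size of the error in the choice of a model to fit data from an exponential family. \emph{Sankhy\=a A} 51, 45--58.
\bibitem{Ing} Ing, C.-K. (2007). Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. \emph{Ann. Statist.} 35, 1238--1277.
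\bibitem{Kengne} Kengne, W. (2020). Strong consistent model selection for general causal time series. arXiv:2008.08778.
\bibitem{KH} Keribin, C. and Haughton, D. (2003). Asymptotic probabilities of over-estimating and under-estimating the order of a model in general regular families. \emph{Comm. Statist. Theory Methods} 32.
\bibitem{Mendelson} Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62, Art. 21.
\bibitem{Mendes} Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.
\bibitem{PT} Poskitt, D. S. and Tremayne, A. R. (1980). Testing the specification of a fitted autoregressive-moving average model. \emph{Biometrika} 67, 359--363.
\bibitem{RS} Rubin, H. and Sethuraman, J. (1965). Probabilities of moderate deviations. \emph{Sankhy\=a A} 27, 325--346.
\bibitem{Wu} Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
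\bibitem{Yoshida} Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63, 431--479.
\end{thebibliography}
\end{document}
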